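\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Single Supermartingale for Decoupled Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit problem in which the learner collects the reward of one arm while observing the reward of another. For this problem, Avner, Mannor and Shamir (2012) proved a high-probability regret bound governed by the average $\ell_{1/2}$-norm of the learner's distributions. We give a short, elementary proof of their theorem, for the same algorithm, parameters and assumptions. The proof follows one quantity: the exponentiated regret against an arm, divided by that arm's normalized weight. One second-order expansion bounds its expected growth, and one application of Markov's inequality gives the theorem.
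\end{abstract}

\section{Introduction}

In an adversarial multi-armed bandit problem, a learner repeatedly picks one of $k$ actions, sees a single reward per round, and tries to earn almost as much as the best fixed action. Usually the reward she sees is the one she earns. \citet{AMS12} introduced a \emph{decoupled} version, where she may play one action and query another. Their main theorem shows that a suitable algorithm has small regret, with high probability, whenever its playing distributions concentrate on few actions.

The original proof has five components. A logarithmic potential argument first bounds the regret on the estimated rewards. Four deviation bounds then lead back to the true rewards: a confidence bound for each action's estimates, Freedman's inequality for the learner's estimated reward, Freedman's inequality again for the second-order term, and Azuma's inequality for the reward actually collected. A union bound joins them.

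The purpose of this paper is to show that one calculation can replace all five. Our contributions are as follows:
\begin{itemize}
\item We prove Theorem 1 of \citet{AMS12} in full, with explicit constants. Beyond elementary algebra, the proof uses only $e^x\le 1+x+x^2$ and Markov's inequality, once each. It needs no regret bound for exponential weights, no confidence bound for the estimates, and no separate martingale concentration inequality.
\item As a supplement, we show that a power of the same potential matches, up to numerical constants, the logarithmic factors which the original statement leaves unspecified but which can be read off its proof. The main proof does not depend on this.
\end{itemize}

Both proofs are given in full in the appendix.

\textbf{Related Work.} The decoupled algorithm descends from EXP3.P \citep{ACFS02}, which is the source of the idea of paying for an estimate's variance with an optimistic bias. Short high-probability analyses in the standard setting were given by \citet[Sec.~3.2]{BC12} for EXP3.P and by \citet{Neu15} for implicit exploration. Both combine an exponential weights bound with a separate confidence bound. Both also use an exact identity between the learner's estimated and collected rewards, which is lost when the played and queried actions differ. Later work on decoupled bandits \citep{RS20,JLL23,KLO26} obtains better rates, but for other algorithms and in expectation. We know of no earlier proof of the theorem besides the original one.

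The closest technique is that of \citet{FRSS22}, who build on the exploration-by-optimization method of \citet{LS20}. Their objective already contains the exponential moment of a \emph{difference} of two reward estimates, one for an action drawn from the exponential weights and one for the comparator, and they derive high-probability bounds from it. That idea should be credited to them. Their algorithm chooses its estimates by solving a minimax problem, and passing to the realized rewards takes a further tail bound. What we add is to put the realized regret in the same exponent, and to bound the resulting moment directly for the explicit algorithm of \citet{AMS12}.

\section{Problem Setting}

Let $[k]=\{1,\ldots,k\}$, where $k\ge2$. Logarithms are natural. For a distribution $\bp$ on $[k]$, let
\[
\norm{\bp}_{1/2}=\Big(\sum_{j=1}^k\sqrt{p_j}\Big)^2\in[1,k].
\]

The horizon $T$ is known, and the rewards $g_j(t)\in[0,1]$ are arbitrary and fixed before play begins. In round $t$, the learner plays an action $i_t$ and earns $g_{i_t}(t)$. She also queries an action $j_t$, and $g_{j_t}(t)$ is all she observes. Her regret against action $i$ before round $t$, and her final regret, are
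\[
R_i(t)=\sum_{s<t}\big(g_i(s)-g_{i_s}(s)\big),
\qquad
R=\max_{i\in[k]}R_i(T+1).
\]
Note that $R\le T$ always. We write $\E_t$ for expectation conditioned on rounds $1,\ldots,t-1$.

\section{Basic Algorithm and Results}

Algorithm~\ref{alg} is the algorithm of \citet{AMS12}, unchanged. We have only given the normalized weights a name, $u_j(t)$.

\begin{algorithm}[ht]
\caption{The decoupled algorithm of Avner, Mannor and Shamir}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\mu\in[1,k]$ and $\delta\in(0,1)$
\STATE Set $\eta=1/\sqrt{\mu T}$, \ $\beta=2\eta\sqrt{6\log(3k/\delta)}$, \ $\gamma=\eta^2(1+\beta)^2k^2$, \ and $w_j(1)=1$ for all $j$
\FOR{$t=1,\ldots,T$}
\STATE For all $j$, set
$\displaystyle u_j(t)=\frac{w_j(t)}{\sum_l w_l(t)},\quad
p_j(t)=(1-\gamma)u_j(t)+\frac{\gamma}{k},\quad
q_j(t)=\frac{\sqrt{p_j(t)}}{\sum_l\sqrt{p_l(t)}}$
\STATE Play $i_t\sim\bp(t)$ and query $j_t\sim\bq(t)$
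\STATE For all $j$, set
$\displaystyle \tilde g_j(t)=\frac{g_j(t)\mathbf{1}_{j_t=j}+\beta}{q_j(t)}$
\ and \ $w_j(t+1)=w_j(t)\,e^{\eta\tilde g_j(t)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on the potential
\begin{equation}\label{eq:Z}
Z_i(t)=\frac{\exp\big(\eta R_i(t)\big)}{u_i(t)}.
\end{equation}
It starts at $k$, and since $u_i(t)\le1$, a large regret forces it to be exponentially large. On the other hand, it should grow slowly. When action $i$ earns more than the learner, the numerator increases, but on average the update raises the denominator at about the same rate. The noise in the estimate of action $i$ adds a relative drift of order $\eta^2/q_i(t)$, and the bias $\beta/q_i(t)$ cancels it. What remains, apart from the cost of the uniform mixing, is proportional to
\begin{equation}\label{eq:N}
N_t:=\sum_{j=1}^k\frac{p_j(t)}{q_j(t)}=\norm{\bp(t)}_{1/2}.
\end{equation}

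As in \citet{AMS12}, the result is expressed through
\[
P(v,\delta,\mu)=\Pr\Big(\frac1T\sum_{t=1}^T\norm{\bp(t)}_{1/2}>v\Big).
\]

\begin{theorem}[{\citealp[Theorem 1]{AMS12}}, with explicit constants]\label{thm:main}
Assume $(1+\beta)^2\le2$. For every $v\in[1,k]$, with probability at least $1-\delta-P(v,\delta,\mu)$, Algorithm~\ref{alg} satisfies
\[
R\le\sqrt{\mu T}\,\log\frac{k^2}{\delta}
+15\,v\sqrt{\frac{T}{\mu}\log\frac{3k}{\delta}}
+\frac{4k^2}{\mu}.
\]
In particular, with $\tilde\Ocal$ suppressing constants and logarithmic factors in $k$ and $1/\delta$,
\[
R\le\tilde\Ocal\left(\sqrt{\Big(\frac{v^2}{\mu}+\mu+v\Big)T}+\frac{k^2}{\mu}+\frac{k^2}{T^{3/2}}\right).
\]
\end{theorem}

The second display is the original statement. It follows from the first, because $\sqrt{\mu T}$ and $v\sqrt{T/\mu}$ are each at most $\sqrt{(v^2/\mu+\mu+v)T}$. The terms $\sqrt{vT}$ and $k^2/T^{3/2}$ do not arise in our proof. They are dominated by the others whenever the bound is below $T$, so the rate is the same.

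\section{The Same Potential Recovers the Logarithmic Factors}

In Thm.~\ref{thm:main}, the coefficient of $\sqrt{\mu T}$ is linear in $\log(1/\delta)$. The original statement allows this, but the calculation in the appendix of \citet{AMS12} gives a square root there. For readers who track such factors, we show that raising $Z_i(t)$ to a suitable power recovers them, at the price of one more expansion.

\begin{theorem}\label{thm:logs}
Assume $(1+\beta)^2\le2$, and let $L=\log(3k/\delta)$. For every $v\in[1,k]$, with probability at least $1-\delta-P(v,\delta,\mu)$, Algorithm~\ref{alg} satisfies
\[
R\le\big(\log k+\sqrt L\big)\sqrt{\mu T}+45\,v\sqrt{\frac{LT}{\mu}}+\frac{7k^2}{\mu}+3\sqrt k\,\log\frac1\delta .
\]
\end{theorem}

Up to a numerical constant, each of these four terms appears in the bound obtained in the original proof.

\section{Discussion}

We have shown that the main guarantee for the decoupled algorithm follows from a one-round estimate on the potential in Eq.~(\ref{eq:Z}). The randomness of the played action and of the queried action is handled within the same expectation.

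The proof of Thm.~\ref{thm:main} uses little about the setting. First, it only needs the rewards of round $t$ to be determined before $i_t$ and $j_t$ are drawn. Hence Eq.~(\ref{eq:final}) below, whose right-hand side is random, also holds against an adaptive adversary. Second, it only uses the marginal distributions of $i_t$ and $j_t$, so the two may be dependent. Third, it applies to any parameters and querying rule satisfying $\gamma<1$ and Eq.~(\ref{eq:params}), with $N_t=\sum_jp_j(t)/q_j(t)$. For example, taking $j_t=i_t$ and $\gamma=k\eta(1+\beta)$ gives an analysis of EXP3.P, in the form presented by \citet{BC12}.

We have not treated the switching results or the lower bounds of \citet{AMS12}. It would be interesting to know whether a similar potential gives high-probability bounds for the Tsallis-entropy algorithm of \citet{RS20}.

\appendix
\section{Appendix}

\subsection{Proof of Thm.~\ref{thm:main}}

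The hypothesis gives $\gamma T\le2k^2/\mu$. We may therefore assume $\gamma<1$, as otherwise the claimed bound exceeds $T$. Then
\begin{equation}\label{eq:params}
6\eta\le\beta\le\tfrac12,\qquad q_j(t)\ge\eta(1+\beta).
\end{equation}
The first part holds because $\log(3k/\delta)\ge\log6>3/2$ and $(1+\beta)^2\le2$. The second holds because $q_j(t)\ge\sqrt{\gamma/k}\,/\sqrt k$, and it implies $0\le\eta\tilde g_j(t)\le1$.

We will use the inequality $e^x\le1+x+x^2$ for $x\le3/2$. It is valid since $(e^x-1-x)/x^2=\int_0^1(1-s)e^{sx}\,ds$ is increasing, and is less than $1$ at $x=3/2$.

\begin{lemma}\label{lem:step}
Let $c_t=(\gamma+3\beta N_t)/(1-\gamma)$. Then $\E_t[Z_i(t+1)]\le e^{\eta c_t}Z_i(t)$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
Fix $i$ and drop the argument $t$ from rewards and probabilities. By the update rule,
\begin{equation}\label{eq:ratio}
\frac{Z_i(t+1)}{Z_i(t)}=\sum_{j=1}^ku_j\,e^{\eta X_j},
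\qquad\text{where}\quad
X_j=(\tilde g_j+g_i)-(\tilde g_i+g_{i_t}).
\end{equation}
Both brackets are nonnegative, so $\eta X_j\le1+\eta\le3/2$ and $X_j^2\le(1+\tilde g_j)^2+(1+\tilde g_i)^2$. For any action $j$, using $\tilde g_j\le(\mathbf{1}_{j_t=j}+\beta)/q_j$ and then Eq.~(\ref{eq:params}),
\[
\eta\,\E_t\big[(1+\tilde g_j)^2\big]
\le\eta\Big(3+\frac{1+4\beta}{q_j}+\frac{\beta^2}{q_j^2}\Big)
\le3\eta+\frac{3\eta+\beta^2}{q_j}
\le3\eta+\frac{\beta}{q_j}.
\]
Let $\bar g=\E_t[g_{i_t}]=\sum_jp_jg_j$. Since $\E_t[\tilde g_j]=g_j+\beta/q_j$, we have
\[
\E_t[X_j]=g_j-\bar g+\frac{\beta}{q_j}-\frac{\beta}{q_i},
\qquad
\eta\,\E_t[X_j^2]\le6\eta+\frac{\beta}{q_j}+\frac{\beta}{q_i}.
\]
When these are added, the terms $\beta/q_i$ cancel. As $6\eta\le\beta/q_j$, we get
\[
\E_t\big[e^{\eta X_j}\big]\le1+\eta\,\E_t\big[X_j+\eta X_j^2\big]
\le1+\eta\Big(g_j+\frac{3\beta}{q_j}-\bar g\Big).
\]
Now average with the weights $u_j$. By $u_j\le p_j/(1-\gamma)$, Eq.~(\ref{eq:N}) and $\bar g\le1$,
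\[
\frac{\E_t[Z_i(t+1)]}{Z_i(t)}
\le1+\eta\Big(\frac{\bar g+3\beta N_t}{1-\gamma}-\bar g\Big)
\le1+\eta c_t\le e^{\eta c_t}.\qedhere
\]
\end{proof}

Since $c_t$ is determined before round $t$, the lemma says that
\[
M_t=\exp\Big(-\eta\sum_{s<t}c_s\Big)\sum_{i=1}^kZ_i(t)
\]
is a supermartingale. It starts at $M_1=k^2$, and $M_{T+1}\ge\exp\big(\eta R-\eta\sum_{t=1}^Tc_t\big)$ because $u_i(T+1)\le1$. By Markov's inequality, with probability at least $1-\delta$,
\[
R\le\frac{\log(k^2/\delta)}{\eta}+\sum_{t=1}^Tc_t .
\]
Multiplying by $1-\gamma$ and adding $\gamma R\le\gamma T$ gives
\begin{equation}\label{eq:final}
R\le\frac{\log(k^2/\delta)}{\eta}+3\beta\sum_{t=1}^TN_t+2\gamma T.
\end{equation}
Finally, $\sum_tN_t\le vT$ except with probability $P(v,\delta,\mu)$. Substituting the values of $\eta$ and $\beta$, and using $6\sqrt6<15$ and $\gamma T\le2k^2/\mu$, proves the theorem. \qed

\subsection{Proof of Thm.~\ref{thm:logs}}

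We may assume $\gamma\le1/2$, as otherwise the claimed bound exceeds $T$. Fix $i$ and $t$, and drop the argument $t$ as before. Eq.~(\ref{eq:params}) still holds, and $u_j\le2p_j=2N_tq_j^2$. Consequently,
\[
\sum_j\frac{u_j}{q_j}\le2N_t,
\qquad
\frac{u_j}{q_j}\le2\sqrt{N_tp_j}\le2\sqrt{N_t}.
\]

Take logarithms in Eq.~(\ref{eq:ratio}), and apply $e^x\le1+x+x^2$ at $x=\eta\tilde g_j$ and then $\log(1+y)\le y$. This gives
\[
\frac1\eta\log\frac{Z_i(t+1)}{Z_i(t)}
\le g_i-g_{i_t}-\tilde g_i+\sum_ju_j\big(\tilde g_j+\eta\tilde g_j^2\big).
\]
For $j=j_t$ we have $u_j\eta\tilde g_j^2\le2\eta(1+\beta)^2N_t\le\beta N_t$. For $j\ne j_t$ we have $\eta\tilde g_j^2\le\tilde g_j=\beta/q_j$. The right-hand side is therefore at most $D+5\beta N_t-\beta/q_i$, where
\[
D=\Big(\frac{u_{j_t}g_{j_t}}{q_{j_t}}-g_{i_t}\Big)+\Big(g_i-\frac{g_i\mathbf{1}_{j_t=i}}{q_i}\Big).
\]
The first bracket has absolute value at most $2\sqrt{N_t}$, and conditional mean $\sum_j(u_j-p_j)g_j\le\gamma$. The second is at most $1$, with conditional mean $0$ and conditional variance at most $1/q_i$. Hence
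\[
D\le3\sqrt k,\qquad\E_t[D]\le\gamma,\qquad\E_t[D^2]\le8N_t+\frac{2}{q_i}.
\]

Let $\lambda=(2/\beta+3\sqrt k)^{-1}$, so that $\lambda D\le1$ and $\lambda\le\beta/2$. Then
\[
\E_t\big[e^{\lambda D}\big]\le1+\lambda\,\E_t\big[D+\lambda D^2\big]
\le\exp\Big(\lambda\Big(\gamma+4\beta N_t+\frac{\beta}{q_i}\Big)\Big).
\]
The terms $\beta/q_i$ cancel again, leaving
\[
\E_t\big[Z_i(t+1)^{\lambda/\eta}\big]\le e^{\lambda(\gamma+9\beta N_t)}\,Z_i(t)^{\lambda/\eta}.
\]
The sum $\sum_iZ_i(t)^{\lambda/\eta}$ equals $k^{1+\lambda/\eta}$ at $t=1$, and is at least $e^{\lambda R}$ at $t=T+1$. Applying Markov's inequality as in the previous proof, with probability at least $1-\delta$,
\[
R\le\frac{\log k}{\eta}+\Big(\frac2\beta+3\sqrt k\Big)\log\frac k\delta+9\beta\sum_{t=1}^TN_t+\gamma T.
\]
Except with probability $P(v,\delta,\mu)$, the third term is at most $9\beta vT\le45v\sqrt{LT/\mu}$. The theorem follows from $(2/\beta)\log(k/\delta)\le\sqrt{L\mu T}$, from $\sqrt k\log k\le k\le k^2/\mu$, and from $\gamma T\le2k^2/\mu$. \qed

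\end{document}
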